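# Worst-Case Limits on Scalable Stein Control Variates via Circuit Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein control variates can make the variance of a Monte Carlo estimator arbitrarily small, provided that they are drawn from a large enough class. This paper asks whether polynomial size suffices in the worst case. The setting is Bayesian logistic regression in dimension $d$, with a Gaussian prior, offsets and a fixed positive rate of label noise. For the second-order Langevin operator, we construct data sets on which any control variate that removes a $2^{-d}$ fraction of the variance yields a classifier for a prescribed language in PSPACE. For sums of product functions, such as monomials and Gaussian kernels, this gives an unconditional lower bound of $2^{\Omega(d)}$ terms. For neural networks it leads to an equivalence: useful control variates of polynomial size exist for all data sets if and only if $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. On the hard data sets, the first-order operator achieves exponentially small variance at polynomial size. However, unless the polynomial hierarchy collapses, it cannot reach variance $2^{-k}$ on all data sets at a size polynomial in $k$ and the data.

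## 1 Introduction

This paper concerns the estimation of $\Pi[f]=\int f\,\mathrm d\Pi$, where $\Pi$ has a smooth positive density $\pi$ on $\mathbb R^d$ whose score $\nabla\log\pi$ is available. A *control variate* (CV) is a function $g$ with $\Pi[g]=0$, which is subtracted from $f$ before averaging. Stein's method supplies such functions through the operators
$$
\mathcal L_{\rm L}u=\nabla\cdot u+u\cdot\nabla\log\pi,\qquad \mathcal L_{\rm SL}u=\Delta u+\nabla u\cdot\nabla\log\pi .
$$
The first-order operator $\mathcal L_{\rm L}$ acts on vector fields, and the second-order operator $\mathcal L_{\rm SL}$ acts on scalar functions.

Si, Oates, Duncan, Carin and Briol (2020) treat polynomial, kernel and neural network CVs in one framework, and train them by stochastic gradient descent. For $\mathcal L_{\rm SL}$, their objective is
$$
J(u)=\operatorname{Var}_\Pi[f-\mathcal L_{\rm SL}u],\qquad u\in\mathcal U=W^{2,2}(\Pi)\cap W^{1,4}(\Pi).
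$$
Their Propositions 1 and 2 state that, under tail conditions which allow several modes, $J$ can be driven to zero along any nested family with dense union. No bound on the size of $u$ is given. Their experiments include a logistic regression in dimension 500, where networks and ensembles perform well.

It is natural to seek a quantitative version of these propositions, in which the size of $u$ is polynomial in the size of the statistical model. Networks are the obvious candidate, since they can emulate any efficient algorithm. We show that, once label noise is added to logistic regression, such a theorem is *equivalent* to $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. This inclusion is believed to be false, and would collapse PSPACE to the second level of the polynomial hierarchy (Karp and Lipton, 1980). The obstruction concerns the existence of a small CV, so it applies whatever the optimizer and however many samples are used. It arises for posteriors that are exponentially close to a mixture of two explicit product distributions.

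The paper is arranged as follows. Section 2 reviews related work, and Section 3 sets out the model and the measures of size. Section 4 states the lower bound, its converse and a comparison of the two operators. The proofs are in Appendix A.

## 2 Background

Several lines of work bear on the size of a Stein CV.

- Polynomial CVs go back to Assaraf and Caffarel (1999), kernel CVs to Oates et al. (2017), and neural CVs of the present kind to Wan et al. (2018). Belomestny et al. (2023) prove rates of variance reduction for neural CVs under smoothness assumptions. These rates deteriorate with the dimension.
- Marwah et al. (2021) show that networks of size polynomial in the dimension approximate solutions of certain elliptic equations, under spectral assumptions on the operator.
- Oh (2025) discusses whether a scalar function can replace a vector field in a neural CV, which would shrink the search space. Theorems 2 and 3 show that the price can be superpolynomial, unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.
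- Score-based methods are insensitive to the weights of well-separated modes (Wenliang and Kanagawa, 2020). This limits what can be learned from samples, but does not exclude the existence of a small CV.

Hardness results are known for neighbouring problems.

- Connectivity among the solutions of a Boolean formula is PSPACE-complete (Gopalan et al., 2009), as are some forms of convergence diagnosis for Markov chains (Bhatnagar et al., 2011). Our reduction uses a version of the first result, which we prove directly.
- Solving the classical Poisson equation to exponential precision is #P-hard (Kawamura et al., 2017). In our lower bound, the residual of the equation need only be slightly smaller than that of $u=0$.
- Vardi et al. (2021) relate size lower bounds for networks to circuit lower bounds, by extracting digits and simulating a circuit. Our converse follows this idea, with the added need to approximate two derivatives.

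Lower bounds over smoothness classes usually rest on the large metric entropy of the class, and so do not apply to models with a short description. To our knowledge, no lower bound covering all efficiently evaluable architectures was available for the Stein CVs of an explicit model.

## 3 Methods

### 3.1 A Class of Targets

Fix a rational noise rate $\rho\in(0,1/2)$, on which all constants may depend. Let $\sigma(t)=(1+e^{-t})^{-1}$ and $\ell(t)=\rho+(1-2\rho)\sigma(t)$. In logistic regression with label noise (Copas, 1988), an observation with covariate $a$ and offset $b$ has label 1 with probability $\ell(a\cdot x+b)$. Since $1-\ell(t)=\ell(-t)$, labels can be absorbed into signs. With the prior $\gamma=\mathcal N(0,I_d)$, we consider
$$
\pi(x)\propto e^{-|x|^2/2}\prod_{i=1}^N\ell(a_i\cdot x+b_i),\qquad f(x)=\sigma(z\cdot x). \tag{1}
$$
The integrand has the form used in the logistic regression experiments of Si et al.

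An *instance* is a list $((a_i,b_i)_{i\le N},z)$ with integer entries. Its *size* $s$ is the maximum of $2$, $d$, $N$ and the absolute values of the entries. The score is $-x$ plus a bounded function, and $f$ is bounded. Every instance therefore meets the hypotheses of Proposition 2 of Si et al.

### 3.2 The Size of a Control Variate

For lower bounds we use a notion that does not refer to an architecture. A function $u$ has *cost at most $S$* if a Boolean circuit with at most $S$ inputs and gates does the following. Given any $x\in[-2,2]^d$, rounded down to a fixed number of binary places, it returns a fixed-point number within $1/2$ of $u(x)$.

For upper bounds we use the bounded $C^2$ activation
$$
\varsigma(t)=\tfrac16\big[t_+^3-3(t-1)_+^3+3(t-2)_+^3-(t-3)_+^3\big],
$$
which equals $0$ for $t\le0$ and $1$ for $t\ge3$. A *spline network of size $S$* is a feedforward network with this activation and an affine output. It has at most $S$ inputs and units, and its weights and biases are bounded by $2^S$. Skip connections are allowed.

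Such a network has first and second derivatives bounded by $2^{\operatorname{poly}(S)}$, so it lies in $\mathcal U$. It has cost $\operatorname{poly}(S)$, because rounding errors grow by a factor of at most $2^{\operatorname{poly}(S)}$. The same cost bound holds with tanh or softplus activations.

### 3.3 Outline of the Construction

The identity $\mathcal L_{\rm SL}u=\nabla\cdot(\pi\nabla u)/\pi$ says that a useful CV defines a flux between the regions where $f$ is large and small. Suppose that these lie in two basins separated by a high barrier. A gradient flux can cross the barrier only if $u$ takes very different values on the two basins. Within each basin, $u$ varies much less, even on parts that have very little mass. The value of $u$ thus reveals the basin of a point. We arrange for the basins to contain the accepting and the rejecting computations of a Turing machine.

## 4 Theoretical Assessment

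The first result is an unconditional reduction. Note that $J(0)=\operatorname{Var}_\Pi[f]$.

**Theorem 1.** *Let $Y\subseteq\{0,1\}^*$ be decidable in space $O(\tau(n))$, where $\tau(n)\ge n$ is a polynomial. For each $n$ one can construct in polynomial time an instance of (1), with dimension $d=O(\tau(n))$ and size $O(d^4)$, and a map $\iota:\{0,1\}^n\to\{-1,1\}^d$, with the following properties.*

1. *Each coordinate of $\iota(\omega)$ depends on at most one bit of $\omega$.*
2. *We have $J(0)\ge1/5$, and $\Pi$ is within $2^{-d}$ in total variation of an equal mixture of two product distributions.*
3. *If $u\in\mathcal U$ and $J(u)\le(1-2^{-d})J(0)$, then there are $\xi\in[-1,1]^d$, $\theta\in\mathbb R$ and $\varepsilon\in\{-1,1\}$ such that, for every $\omega\in\{0,1\}^n$,*
$$
\varepsilon\big(u(\iota(\omega)+\xi)-\theta\big)\ \begin{cases}\ge1,&\omega\in Y,\\ \le-1,&\omega\notin Y.\end{cases}
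$$

Lower bounds for classifiers therefore become lower bounds for CVs. Call $\prod_i\varphi_i(x_i)$ a *product function*. Examples are monomials of any degree, and Gaussian kernels with any centre and any coordinatewise bandwidths.

**Corollary 1.** *There are $c>0$ and instances of arbitrarily large dimension $d$ and size $O(d^4)$ with the following property. Every $u\in\mathcal U$ that is a sum of at most $2^{cd}$ product functions satisfies $J(u)>(1-2^{-d})J(0)$.*

This includes ensembles of polynomials and Gaussian kernels, with arbitrary real coefficients and learned hyperparameters. For general networks, the answer is an equivalence.

**Theorem 2.** *The following are equivalent.*

- *(a) $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*
- *(b) There is a polynomial $P$ such that, for every instance of size $s$ and every integer $k\ge1$, some spline network $u$ of size at most $P(s+k)$ has $J(u)\le2^{-k}J(0)$.*
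- *(c) There is a polynomial $P$ such that, for every instance of size $s$, some $u\in\mathcal U$ of cost at most $P(s)$ has $J(u)\le(1-2^{-d})J(0)$.*

There is thus no intermediate worst-case guarantee at polynomial size. If an exponentially small fraction of the variance can always be removed, then so can all but an exponentially small fraction. The complexity assumption in the lower bound also cannot be weakened, since disproving (b) would prove $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$. Under the stronger assumption that some language in linear space needs circuits of size $2^{\Omega(n)}$, the same reduction gives a cost of $2^{\Omega(d)}$.

Si et al. suggest exploring other Stein operators. The last result shows that this choice matters, and that the first-order operator also has a limit.

**Theorem 3.**

1. *Each instance constructed in Theorem 1 admits a vector field $u$, whose components are spline networks of size $\operatorname{poly}(d)$, with $\operatorname{Var}_\Pi[f-\mathcal L_{\rm L}u]\le2^{-d}J(0)$.*
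2. *Suppose that there is a polynomial $P$ such that, for every instance of size $s$ and every $k\ge1$, some vector field whose components are spline networks of size at most $P(s+k)$ has $\operatorname{Var}_\Pi[f-\mathcal L_{\rm L}u]\le2^{-k}$. Then the polynomial hierarchy collapses to $\Sigma_3^p$.*

## 5 Conclusion

For logistic regression with label noise, the zero-variance guarantee for $\mathcal L_{\rm SL}$ can be strengthened to a polynomial-size guarantee exactly when $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$. On the hard instances, the difficulty comes from requiring the vector field to be a gradient.

These are worst-case statements. The hard posteriors have high barriers, and the argument says nothing about the log-concave case $\rho=0$. It also remains open whether the first-order operator can always halve the variance at polynomial size.

## A Proofs of Theoretical Results

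### A.1 Some Elements from Analysis and Complexity Theory

We use four published facts.

- **(F1)** The measure $\gamma$ has Poincaré constant 1. The constant of a product measure is the largest constant of its factors. Multiplying a density by a function $h>0$ and renormalizing increases the constant by a factor of at most $\sup h/\inf h$ (Bakry et al., 2014, Chapter 4).
- **(F2)** A real matrix with the strict sign pattern of an $M\times M$ Hadamard matrix has rank at least $\sqrt M$ (Forster, 2002).
- **(F3)** A sum of exponentially many nonnegative integers, each computable in polynomial time, can be approximated within a factor of 2 in polynomial time with a $\Sigma_2^p$ oracle (Stockmeyer, 1983).
- **(F4)** The polynomial hierarchy is contained in $\mathrm P^{\#\mathrm P}$ (Toda, 1991).

Write $\mathcal E(\varphi)=\Pi[|\nabla\varphi|^2]$. For $u\in\mathcal U$, the function $g=\mathcal L_{\rm SL}u$ is in $L^2(\Pi)$, because the score is in $L^4(\Pi)$. Integration by parts and the density of $C_c^\infty$ give
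$$
\Pi[\nabla u\cdot\nabla\varphi]=-\Pi[g\varphi],\qquad\varphi\in W^{1,2}(\Pi). \tag{2}
$$
In particular, $\Pi[g]=0$.

Put $\Lambda=\log\frac{1-\rho}{\rho}$ and $H(t)=\Lambda^{-1}\log\frac{1-\rho}{\ell(-t)}$. The function $H$ increases from 0 to 1, has bounded derivatives of each order, and satisfies
$$
|H(t)-\mathbf 1\{t>0\}|\le Ce^{-|t|}. \tag{3}
$$
The targets (1) are exactly the densities proportional to $e^{-|x|^2/2-W}$, where $W/\Lambda$ is a sum of $N$ terms $H(a\cdot x+b)$ with integer coefficients. Since $0\le W\le\Lambda N$,
$$
e^{-\Lambda N}\le \mathrm d\Pi/\mathrm d\gamma\le e^{\Lambda N}. \tag{4}
$$

### A.2 Proof of Theorem 1

We first test (2) against truncations of $u$, a device familiar from elliptic equations with measure data (Boccardo and Gallouët, 1989).

**Lemma 1.** *Let $u\in\mathcal U$, and suppose that $g=\mathcal L_{\rm SL}u$ has $\|g\|_{L^2(\Pi)}\le1$.*

*(i) Suppose that $\inf_m\int_\Omega(\varphi-m)^2\mathrm d\Pi\le\Gamma\mathcal E(\varphi)$ for all $\varphi\in W^{1,2}(\Pi)$, and let $0<2\mu<\Pi(\Omega)$. Outside a set of mass at most $2\mu$, the values of $u$ on $\Omega$ lie in an interval of length at most $2\Gamma/\mu$.*

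*(ii) Suppose that $u$ lies in an interval of length $D>0$ outside a set of mass $\nu$. Then every Lipschitz $\chi:\mathbb R^d\to[0,1]$ satisfies*
$$|\Pi[g\chi]|\le2\sqrt\nu+\sqrt{3D\,\mathcal E(\chi)}.$$

*Proof.* (i) Choose quantiles $t_0\le t_1$ so that, within $\Omega$, each of $\{u\le t_0\}$ and $\{u\ge t_1\}$ has mass at least $\mu$, while each of $\{u<t_0\}$ and $\{u>t_1\}$ has mass at most $\mu$. Let $\varphi=\min\{(u-t_0)_+,\,t_1-t_0\}$. By (2), $\mathcal E(\varphi)=-\Pi[g\varphi]\le t_1-t_0$. Hence
$$\mu(t_1-t_0)^2/2\le\inf_m\int_\Omega(\varphi-m)^2\mathrm d\Pi\le\Gamma(t_1-t_0).$$

(ii) Let $\psi$ equal 1 on the interval and decrease linearly to 0 over a distance $D$ on either side. Applying (2) to $\chi\psi(u)$ gives
$$
\Pi[g\chi]=\Pi[g\chi(1-\psi(u))]-\Pi[\chi\psi'(u)|\nabla u|^2]-\Pi[\psi(u)\nabla u\cdot\nabla\chi].
$$
The first term has modulus at most $\sqrt\nu$.

For the second, let $T'=|\psi'|$, with $T=0$ on the interval, so that $|T|\le1$. The term has modulus at most $\Pi[T'(u)|\nabla u|^2]=-\Pi[gT(u)]\le\sqrt\nu$.

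For the third, truncating $u$ as in (i) gives $\Pi[\mathbf 1\{\psi(u)>0\}|\nabla u|^2]\le3D$. The Cauchy–Schwarz inequality completes the proof. ∎

**Step 1: a formula.** Encode the configurations of a one-tape machine for $Y$ with $O(1)$ bits per cell, preceded by the bits $00$. Choose the encoding so that each bit of the initial configuration $c_\omega$ is constant or is a bit of $\omega$. Let $c^+=(1,1,0,\dots,0)$ and $c^-=(0,1,0,\dots,0)$.

There is a circuit $G$ of size $O(\tau(n))$ which sends each nonhalting configuration to its successor, sends accepting and rejecting configurations to $c^+$ and $c^-$ respectively, and fixes $c^\pm$. Call a string *good* if its $G$-orbit reaches $c^+$. Then $c$ is good if and only if $G(c)$ is good, and $c^-$ is not good.

Introduce four registers $\mathsf p,\mathsf p',\mathsf q,\mathsf q'$ and two *lock* bits $\alpha,\beta$. Add one variable for each gate of a NAND circuit, of size $O(\tau(n))$, that tests whether $\mathsf q\in\{\mathsf p,G(\mathsf p)\}$. Impose the constraints
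$$
\alpha\vee\beta,\qquad \alpha\Rightarrow(\mathsf p=\mathsf p'),\qquad\beta\Rightarrow(\mathsf q=\mathsf q'),
$$
$$
(\alpha\wedge\beta)\Rightarrow(\text{all gates are consistent and the test succeeds}).
$$
These form $O(\tau(n))$ clauses, each with at most five literals on distinct variables. Add unconstrained variables until their total number $d$ exceeds both the number of clauses and a large constant depending on $\rho$.

Identify false and true with $-1$ and $1$. Call two solutions *adjacent* if they differ in one variable. Let $v(c)$ be the solution with $\mathsf p=\mathsf p'=c$, with $\alpha$ true and with all other variables false.

The solutions $v(c)$ and $v(G(c))$ are connected by the following single-variable changes:

1. Set $\mathsf q=\mathsf q'=G(c)$ and fill in the gates. Switch $\beta$ on, then $\alpha$ off.
2. Set $\mathsf p=\mathsf p'=G(c)$ and fill in the gates again. Switch $\alpha$ on, then $\beta$ off.
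3. Clear $\mathsf q$, $\mathsf q'$ and the gates.

Say that $\mathsf p$ is locked when $\alpha$ is true, and $\mathsf q$ when $\beta$ is true. Let $\mathcal A$ be the set of solutions in which a locked register is good. A single change cannot alter a locked register, since it must equal its copy. When both registers are locked, both or neither are good. Hence $\mathcal A$ is a union of connected components.

Put $v^\pm=v(c^\pm)$ and $\iota(\omega)=v(c_\omega)$, which gives property 1. Then $v^+\in\mathcal A$ and $v^-\notin\mathcal A$. Moreover, $\iota(\omega)$ is connected to $v^+$ if $\omega\in Y$, and to $v^-$ otherwise. The vectors $v^\pm$ differ in exactly two coordinates. We place these first, so that $v_1^\pm=v_2^\pm=\pm1$.

**Step 2: a posterior.** Let $r=1/(100d)$ and $K=100d^3$, so that $Kr=d^2$. Define the even double well
$$
w(t)=H(K(1-r+t))+H(K(1-r-t))-1+H(K(t-1-r))+H(K(-t-1-r)).
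$$
For a clause $\mathcal C$, let $L_{\mathcal C}(x)$ be the sum of $1+x_i$ over its positive literals and $1-x_i$ over its negative literals. At a vertex of $\{-1,1\}^d$, this is $0$ if the clause fails and at least $2$ otherwise. Set
$$
\Phi(x)=d^3\sum_iw(x_i)+d^3\sum_{\mathcal C}H\big(K(\tfrac32-L_{\mathcal C}(x))\big)+d^2\Big(\sum_\pm H\big(K(d-1-v^\pm\cdot x)\big)-1\Big). \tag{5}
$$
Take $\pi=Z^{-1}e^{-|x|^2/2-\Lambda\Phi}$ and $f(x)=\sigma(Kx_1)$. The factors $d^3$ and $d^2$ correspond to repeated observations, so this is an instance of size $O(d^4)$.

Define the boxes $Q_v=v+[-2r,2r]^d$ and $I_v=v+[-r/2,r/2]^d$, and the function
$$
\chi(x)=\sum_{v\in\mathcal A}\prod_i\vartheta(v_ix_i),\qquad\vartheta(t)=\min\{1,(\tfrac12+4t)_+\}.
$$
Since $\vartheta(t)+\vartheta(-t)=1$, we have $0\le\chi\le1$ and $|\partial_i\chi|\le4$. Also $\chi=\mathbf 1\{v\in\mathcal A\}$ on $Q_v$.

Below, $\epsilon_d$ denotes any quantity that is $O(e^{-cd^2})$ for some $c>0$. We claim the following.

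- **(E1)** If $v$ is a solution and $x\in Q_v$, then
$$\Phi(x)=d^3\sum_iH\big(K(|x_i-v_i|-r)\big)+d^2\,\mathbf 1\{v\notin\{v^+,v^-\}\}+\epsilon_d.$$
On $I_v$, the first term is itself $\epsilon_d$.
- **(E2)** If $v,v'$ are adjacent solutions, then $\Phi\le d^3+d^2+1$ on the convex hull of $I_v\cup I_{v'}$.
- **(E3)** Outside the boxes $Q_v$ of solutions, $\Phi\ge d^3-d^2-1$.
- **(E4)** Almost everywhere on $\{\nabla\chi\ne0\}$, we have $\Phi\ge2d^3-d^2-1$.

To check these, note that (3) gives
$$
\begin{aligned}
&w(t)\ge-\epsilon_d&&\text{for all }t,\\
&w(t)\ge1-\epsilon_d&&\text{if }||t|-1|>2r,\\
&w(t)\le1+\epsilon_d&&\text{if }|t|\le1+r/2,\\
&w(\pm1+t)=H(K(|t|-r))+\epsilon_d&&\text{if }|t|\le2r.
\end{aligned}
$$
The last term of (5) always lies in $[-d^2,d^2]$. On $Q_v$, each $L_{\mathcal C}(x)$ is within $1/10$ of $L_{\mathcal C}(v)$, and $v^\pm\cdot x$ is within $1/50$ of $v^\pm\cdot v$. These observations give (E1) and (E3). For (E2), only one coordinate leaves its well, and each affine function $L_{\mathcal C}$ is at least $1.9$ on the convex hull.

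For (E4), suppose that $\partial_i\chi(x)\ne0$. Then $|x_i|\le1/8$, so $w(x_i)\ge1-\epsilon_d$. If another coordinate has $||x_j|-1|>2r$, it supplies the second contribution of size $d^3$. Otherwise, the signs of the other coordinates specify an edge of the cube with exactly one endpoint in $\mathcal A$. The other endpoint is not a solution, so it violates a clause $\mathcal C$. Then $L_{\mathcal C}(x)\le9/8+8r<5/4$, and this clause supplies the second contribution.

**Step 3: mass and connectivity.** By (E1) and (E3), $\Phi\ge-1$ everywhere and $\Phi=\epsilon_d$ on $I_{v^+}$. Hence $|\log Z|=O(d\log d)$.

Outside $Q_{v^+}\cup Q_{v^-}$ we have $\Phi\ge d^2-1$, so that region has mass $\epsilon_d$. By (E1), up to a factor $1+\epsilon_d$, the density on these two boxes is given by two product functions that are reflections of each other. Also $f=\chi+\epsilon_d$ on both boxes. Property 2 follows. Using (E4) as well, we obtain
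$$
\|f-\chi\|_{L^2(\Pi)}=\epsilon_d,\qquad\mathcal E(\chi)\le e^{-2\Lambda d^3+O(d^2)}. \tag{6}
$$

Let $\Omega^\pm$ be the union of the boxes $Q_v$ over the component of $v^\pm$. We show that the hypothesis of Lemma 1(i) holds on each of these sets with
$$
\Gamma=e^{\Lambda d^3+O(d^2)}. \tag{7}
$$

Put $q(t)=\exp\{-\Lambda d^3H(K(|t|-r))\}$ on $[-2r,2r]$. This function is unimodal, is at most 1, and has $\int q\ge r/2$. For $t<t'$, unimodality gives $q(t)q(t')\le\min_{[t,t']}q$, and therefore
$$
(\varphi(t)-\varphi(t'))^2q(t)q(t')\le4r\int(\varphi')^2q .
$$
Integrating over $t,t'$ shows that the normalized density has Poincaré constant at most $64r^2\le1$. The function $|x|^2$ varies by $O(1)$ on $Q_v$. Thus (E1) and (F1) give, for each solution $v$,
$$
\int_{Q_v}(\varphi-m_v)^2\mathrm d\Pi\le C\int_{Q_v}|\nabla\varphi|^2\mathrm d\Pi, \tag{8}
$$
where $m_v$ is the $\Pi$-average of $\varphi$ on $Q_v$.

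Let $\bar m_v$ be the Lebesgue average of $\varphi$ on $I_v$. For adjacent solutions, let $T$ be the convex hull in (E2). Jensen's inequality and integration along the edge give
$$
(\bar m_v-m_v)^2\le r^{-d}\int_{I_v}(\varphi-m_v)^2\mathrm dx,\qquad(\bar m_v-\bar m_{v'})^2\le4r^{-d}\int_T|\nabla\varphi|^2\mathrm dx .
$$
On $T$ we have $\pi\ge e^{-\Lambda d^3-O(d^2)}$, so $(m_v-m_{v'})^2\le e^{\Lambda d^3+O(d^2)}\mathcal E(\varphi)$. Any two solutions in a component are joined by fewer than $2^d$ edges. Together with (8), this proves (7).

**Step 4: reading the answer from $u$.** Suppose that $J(u)\le(1-2^{-d})J(0)$, and let $g=\mathcal L_{\rm SL}u$. Since $J(0)\le1/4$, the triangle inequality gives $\|g\|_{L^2(\Pi)}\le1$. Expanding $J(u)$ gives $2\Pi[gf]\ge2^{-d}J(0)$. By (6),
$$
\Pi[g\chi]\ge2^{-d}/10-\epsilon_d. \tag{9}
$$

Apply Lemma 1(i) with $\mu=e^{-2\Lambda d^2}$. We obtain intervals $M^\pm$ of length at most $2\Gamma/\mu$, and a set $\mathcal B$ of mass at most $4\mu$, such that $u\in M^\pm$ on $\Omega^\pm\setminus\mathcal B$.

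Suppose that the distance between $M^+$ and $M^-$ were at most 2. Lemma 1(ii) would then apply with $D=4\Gamma/\mu+2$ and $\nu=\epsilon_d$. By (6) and (7), $D\,\mathcal E(\chi)\le e^{-\Lambda d^3+O(d^2)}$. This would give $\Pi[g\chi]=\epsilon_d$, contradicting (9) for large $d$. Hence the distance exceeds 2. Let $\theta$ be the midpoint of the gap, and choose $\varepsilon$ according to the order of the two intervals.

Finally, (E1) gives $\pi\ge e^{-\Lambda d^2-O(d\log d)}$ on the boxes $I_v$ of solutions. The part of $\mathcal B$ in these disjoint boxes therefore has total Lebesgue measure less than $r^d$. Consequently, some $\xi\in[-r/2,r/2]^d$ satisfies $v+\xi\notin\mathcal B$ for every solution $v$. Taking $v=\iota(\omega)$ proves property 3. ∎

### A.3 Proof of Corollary 1

Take $n$ even and write $\omega=(\omega',\omega'')$, with halves of equal length. Let $Y$ consist of the words for which $\omega'\cdot\omega''$ is odd. This language is decidable in linear space, so $d=O(n)$.

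Suppose that $u$ is a sum of $p$ product functions and $J(u)\le(1-2^{-d})J(0)$. By property 1, the matrix with entries $u(\iota(\omega',\omega'')+\xi)-\theta$ has rank at most $p+1$. By property 3, it has the sign pattern of a Hadamard matrix of order $2^{n/2}$. Hence $p+1\ge2^{n/4}$ by (F2). ∎

### A.4 Proof of Theorem 2

The implication (b) ⇒ (c) follows from Section 3.2, with $k=1$.

For (c) ⇒ (a), apply Theorem 1 to any language in PSPACE. Feed $\iota(\omega)+\xi$ to the circuit for $u$, with the required digits of $\xi$ hardwired, and compare the output with a hardwired threshold. The margin is 1 and the evaluation error is at most $1/2$. The resulting circuit has polynomial size and decides all inputs of length $n$.

For (a) ⇒ (b), we compute an almost perfect CV in polynomial space and then convert a circuit for it into a network. Write $\mathcal L=\mathcal L_{\rm SL}$ and $\|\varphi\|_j=\max_{|\alpha|\le j}\sup|\partial^\alpha\varphi|$.

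**Lemma 2.** *Let $\lambda\le1$ be a power of two, and let $\varphi=(\lambda-\mathcal L)^{-1}f$. Then*
$$
J(-\varphi)\le\lambda^2e^{2\Lambda N}J(0),\qquad\|\varphi\|_3\le\operatorname{poly}(s)/\lambda .
$$
*At a dyadic point $x$, the value $\varphi(x)$ can be computed to within $2^{-t}$ in space polynomial in $s$, $t$, $\log(1/\lambda)$ and the bit length of $x$.*

*Proof.* We have $f+\mathcal L\varphi=\lambda\varphi$. By (F1), the spectral gap of $-\mathcal L$ is at least $e^{-\Lambda N}$, which gives the first bound. Since $\mathcal L$ generates a Markov semigroup, $0\le\lambda\varphi\le1$.

*Derivatives.* Let $T_t$ be the Ornstein–Uhlenbeck semigroup, and let $R_\mu=\int_0^\infty e^{-\mu t}T_t\,\mathrm dt$. Mehler's formula gives $\partial^\alpha T_t=e^{-|\alpha|t}T_t\partial^\alpha$ and $|\partial_iT_t\psi|\le(2t)^{-1/2}\|\psi\|_0$. Therefore
$$\|R_\mu\psi\|_{j+1}\le2\mu^{-1/2}\|\psi\|_j\qquad(\mu\ge1).$$
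Also $\|\nabla W\cdot\nabla\eta\|_j\le B\|\eta\|_{j+1}$ for $j\le2$, with $1\le B\le\operatorname{poly}(s)$.

Take $\mu=16B^2$. For $\|\psi\|_j<\infty$, the map $\eta\mapsto R_\mu(\psi-\nabla W\cdot\nabla\eta)$ is a contraction of ratio $1/2$ on $C_b^{j+1}$. Its fixed point lies in $W^{1,2}(\Pi)$ and solves $(\mu-\mathcal L)\eta=\psi$ weakly, so it equals $(\mu-\mathcal L)^{-1}\psi$. Thus $\|(\mu-\mathcal L)^{-1}\psi\|_{j+1}\le\|\psi\|_j$. Applying this for $j=0,1,2$ to
$$\varphi=(\mu-\mathcal L)^{-1}\big(f+(\mu-\lambda)\varphi\big)$$
gives the second bound.

*Computation.* For a small power of two $h$, consider the chain
$$
X_0=x,\qquad X_{j+1}=X_j+h\nabla\log\pi(X_j)+\sqrt{2h}\,\zeta_j+e_j.
$$
Here the $\zeta_j$ are independent and uniform on $\{-1,1\}^d$, and $|e_j|_\infty\le h^2$ accounts for rounding to a fixed dyadic grid.

Unroll the recursion using $\nabla\log\pi(x)=-x-\nabla W(x)$. This writes $X_j$ as the sum of $(1-h)^jx$, a term bounded by $\operatorname{poly}(s)$, and a Rademacher sum of variance at most 2 in each coordinate. Hence $\mathbb E|X_j|^3\le\operatorname{poly}(s)(1+|x|^3)$. Moreover, $|X_j|_\infty\le|x|_\infty+\operatorname{poly}(s)+\sqrt{2/h}$ always.

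By Taylor's theorem,
$$
\mathbb E[\varphi(X_{j+1})\mid X_j]=(1+\lambda h)\varphi(X_j)-hf(X_j)+O\big(\operatorname{poly}(s)\|\varphi\|_3h^{3/2}(1+|X_j|^3)\big).
$$
With $\kappa=\lambda h/(1+\lambda h)$, iteration gives
$$
\Big|\lambda\varphi(x)-\sum_{j<T}\kappa(1-\kappa)^j\,\mathbb Ef(X_j)\Big|\le(1-\kappa)^T+\operatorname{poly}(s)\|\varphi\|_3(1+|x|^3)\sqrt h .
$$
The right side is below $\lambda2^{-t-1}$ for powers of two $T$ and $1/h$ whose logarithms are polynomially bounded.

The sum is an absorption probability. At each step, stop the chain with probability $\kappa$, and on stopping accept with probability $f(X_j)$. It is therefore an entry of the $T$th power of a stochastic matrix. The states have polynomial bit length, and the entries can be approximated from below in polynomial space.

Compute this entry by recursive squaring, recomputing entries as they are needed, as in Savitch (1970). Round every entry down to $b$ bits. Each squaring at most doubles the error in the maximum row-sum norm, and adds at most $2^{-b}$ times the number of states. The recursion has depth $\log_2T$, so polynomial $b$ and polynomial space suffice. ∎

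**Lemma 3.** *Fix $c\ge1$, and let $p\ge d$ be sufficiently large. Let $\varphi\in C^3(\mathbb R^d)$ have $\|\varphi\|_3\le2^p$. Suppose that, for every $t$, a circuit of size $(p+t)^c$ evaluates $\varphi$ to within $2^{-t}$ at all points whose coordinates have $t$ binary digits on either side of the point. Then some spline network $\tilde\varphi$ of size $\operatorname{poly}(p)$ satisfies*
$$
\|(1+|x|)\,\partial^\alpha(\tilde\varphi-\varphi)\|_{L^2(\gamma)}\le2^{-p/2},\qquad|\alpha|\le2 .
$$

*Proof.* Put $\operatorname{step}(t)=\varsigma(3t)$. Then $\operatorname{step}(2-a-b)$ is the NAND of two bits $a,b$, so spline networks simulate circuits. Since $\varsigma(t)=t^3/6$ on $[0,1]$, four rescaled translates reproduce $t^2$ on any bounded interval. Products of quantities bounded by $2^{\operatorname{poly}(p)}$ can therefore be computed exactly.

We first work on the cube $[-2^p,2^p]^d$. Let $h=2^{-3p}$, let $m$ be a power of two with $d<m\le2d$, and let $\delta=h/(8m)$.

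*Locating $x$ in $m$ shifted grids.* For each $0\le j<m$ and each coordinate $i$, start from $y=x_i+2^{p+1}-jh/m$. For $l=2^{p+1},2^p,\dots,h$ in turn, put $t=(y-l)/\delta$ and compute
$$
\text{digit}=\operatorname{step}(t),\qquad\text{guard}=1-\operatorname{step}(t+2)+\operatorname{step}(t-1),\qquad y\leftarrow y-l\cdot\text{digit}.
$$
Each guard lies in $[0,1]$. It vanishes for $|t|\le1$ and equals 1 for $|t|\ge2$. Let $\beta_j$ be the product of all the guards for shift $j$.

On the open set $\{\beta_j\ne0\}$, all the digits are correct and locally constant. They specify a grid point $x^{(j)}$ with $|x-x^{(j)}|_\infty\le h$. On this set, $|\partial^\alpha\beta_j|\le\operatorname{poly}(p)h^{-|\alpha|}$ for $|\alpha|\le2$. Since $\beta_j$ is $C^2$, the bound extends to the closure of the set, and hence to the whole cube.

If $\beta_j(x)\ne1$, consider the first guard below 1 in some coordinate $i$. It shows that $x_i$ is within $2\delta$ of $jh/m+h\mathbb Z$. Each coordinate has this property for at most one $j$. As $m>d$, some $\beta_j(x)$ equals 1. Therefore the functions $\psi_j=\beta_j\prod_{j'<j}(1-\beta_{j'})$ sum to 1.

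*Local polynomials.* Feed the digits to a circuit that returns the Taylor coefficients of $\varphi$ at $x^{(j)}$ up to order two, with error at most $h^3$. Finite differences with step $h^5$ and evaluation error $h^{15}$ suffice. Let $P_j$ be the resulting quadratic, evaluated by the network, and put $\tilde\varphi=\sum_j\psi_jP_j$.

On $\{\beta_j\ne0\}$ we have $|\partial^\alpha(P_j-\varphi)|\le\operatorname{poly}(p)2^ph^{3-|\alpha|}$. Elsewhere, the $C^2$ function $\psi_j(P_j-\varphi)$ vanishes. Leibniz's rule and continuity give
$$|\partial^\alpha(\tilde\varphi-\varphi)|\le\operatorname{poly}(p)2^ph\le2^{-p}$$
on the cube, for $|\alpha|\le2$.

Outside the cube, these differences are at most $2^{\operatorname{poly}(p)}(1+|x|)$, while the Gaussian mass is at most $2d\exp(-2^{2p-1})$. The claim follows. ∎

Now assume (a). If $z=0$, take $u=0$. Otherwise $|z|\ge1$, and (4) gives $J(0)\ge ce^{-\Lambda N}$ for a constant $c>0$.

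Choose $\lambda=2^{-O(s+k)}$ in Lemma 2 so that $J(-\varphi)\le2^{-k-2}J(0)$. Each output bit of the algorithm in that lemma defines a language in PSPACE. By (a), the circuits required by Lemma 3 exist for $p=\operatorname{poly}(s+k)$. Using (4) and $|\nabla\log\pi|\le|x|+\operatorname{poly}(s)$, we get
$$
\|\mathcal L(\tilde\varphi-\varphi)\|^2_{L^2(\Pi)}\le\operatorname{poly}(s)e^{\Lambda N}2^{-p}\le2^{-k-2}J(0)
$$
for a large enough polynomial $p$. The triangle inequality gives (b), with $u=-\tilde\varphi$. ∎

### A.5 Proof of Theorem 3

**Part 1.** We use the notation of Section A.2. Let $\zeta:\mathbb R\to[0,1]$ be an even $C^3$ cutoff, consisting of a fixed number of rational polynomial pieces of fixed degree. Take it equal to 1 where $||t|-1|\le3r/2$ and to 0 where $||t|-1|\ge2r$. Define
$$
\kappa_\pm(t)=\mathbf 1\{\pm t>0\}\,\zeta(t)\,e^{-t^2/2-\Lambda d^3w(t)},\qquad A(t)=\int_{-\infty}^t(\kappa_+-\kappa_-).
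$$
By symmetry, $A$ has compact support. Set
$$
F(x)=\big(A(x_1)\kappa_+(x_2),\ \kappa_-(x_1)A(x_2),\ 0,\dots,0\big)\prod_{i\ge3}\kappa_{v_i^+}(x_i),\qquad u=\tfrac12e^{|x|^2/2+\Lambda\Phi}F .
$$
The mixed terms in the divergence cancel, leaving
$$\nabla\cdot F=\prod_i\kappa_{v_i^+}(x_i)-\prod_i\kappa_{v_i^-}(x_i).$$
On $Q_{v^\pm}$ we have $\Phi=d^3\sum_iw(x_i)+\epsilon_d$. Hence $\mathcal L_{\rm L}u=\nabla\cdot(\pi u)/\pi$ equals $\pm(\frac12+\epsilon_d)\prod_i\zeta(x_i)$ on $Q_{v^\pm}$, and vanishes elsewhere.

The part of these boxes where some $\zeta(x_i)\ne1$ has mass $\epsilon_d$, by (E1). Thus $f-\mathcal L_{\rm L}u$ is bounded by 2, and equals $\frac12+\epsilon_d$ outside a set of mass $\epsilon_d$. Its variance is $\epsilon_d$.

The components of $u$ have compact support and satisfy $\|u_i\|_3\le2^{\operatorname{poly}(d)}$. They can be evaluated to $t$ digits in time $\operatorname{poly}(d+t)$. Only the integral $A$ needs comment. On each piece, its integrand extends analytically to a complex neighbourhood of radius $1/K$, where it is bounded by $2^{\operatorname{poly}(d)}$. This holds because $\operatorname{Re}\ell\ge\rho$ and $|\ell|\le1$ on the strip $|\operatorname{Im}t|\le1$. It therefore suffices to integrate Taylor polynomials of polynomial degree on $O(K)$ intervals.

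Apply Lemma 3 to the two nonzero components, with a large $p=\operatorname{poly}(d)$. By (4), this changes $\mathcal L_{\rm L}u$ by $\epsilon_d$ in $L^2(\Pi)$. Since $J(0)\ge1/5$, the claim follows.

**Part 2.** We show that a small CV would certify the value of a #P-complete function. Given a 3-CNF formula, add a variable $x_1$ and append the literal $\neg x_1$ to every clause. Pad with free variables as in Step 1. Let $M\le2^{d-1}$ be the number of solutions with $x_1$ true. This number determines the count for the original formula, and there are exactly $2^{d-1}$ solutions with $x_1$ false.

Form the instance (5) without its last term. The proofs of (E1) and (E3) show that all solution boxes have equal mass up to a factor $1+\epsilon_d$, and that the remaining mass is $\epsilon_d$. Hence
$$\Pi[f]=M/(M+2^{d-1})+\epsilon_d.$$
The possible values of this fraction are at least $2^{-d-1}$ apart.

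Choose $k\ge12d$, polynomial in $d$, with $e^{\Lambda N}\le2^{k/4}$. A nondeterministic machine guesses a dyadic $c\in[0,1]$ and a vector field $u$ of spline networks, with polynomial size and dyadic weights of polynomial length. Put $R=f-\mathcal L_{\rm L}u-c$.

Every guessed field has bounded derivatives, so $\Pi[\mathcal L_{\rm L}u]=0$ and
$$|\Pi[f]-c|^2\le\Pi[R^2].$$
By hypothesis, and after rounding the weights, some guess has $\Pi[R^2]\le2^{1-k}$. For this guess, (4) gives $\gamma[R^2]\le2^{1-3k/4}$.

For every guess, the product of $R^2$ with the Gaussian density is nonnegative and computable in polynomial time. Its Lipschitz constant is at most $2^{\operatorname{poly}(d)}$, and it is bounded by $2^{\operatorname{poly}(d)}e^{-|x|^2/4}$. A Riemann sum with exponentially many terms therefore approximates $\gamma[R^2]$ to within $2^{-k}$.

The machine estimates this sum within a factor of 2 using (F3), and accepts if the estimate is at most $2^{-k/2}$. The guess above is accepted. Any accepted guess has $\gamma[R^2]\le3\cdot2^{-k/2}$, and hence
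$$|\Pi[f]-c|^2\le3\cdot2^{-k/4}\le3\cdot2^{-3d}.$$
For large $d$, this determines $M$.

Thus a nondeterministic polynomial-time machine with a $\Sigma_2^p$ oracle has an accepting path, and outputs the correct count on every such path. It follows that $\mathrm P^{\#\mathrm P}\subseteq\Sigma_3^p$, and (F4) completes the proof. ∎
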